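\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Cost of Computing Avoidance Regions]
{The Cost of Computing Avoidance Regions with a Fixed Actuator Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of computing the backward reachable set of a vehicle, with clearance error $\eps$, when the obstacles are given by an arbitrary Lipschitz function of position and time. The position has $d\ge2$ components and obeys a bounded Lipschitz control system of order $k\ge2$, possibly coupled to internal states. A fixed positive tolerance is allowed in the $k$-th derivative of the position and in the target. We construct a monotone scheme with $O(\eps^{-\gamma})$ operations, where $\gamma=d(k+1)/2+1/k$ does not depend on the number of internal states. If the vehicle can follow all small perturbations of one trajectory, this exponent is optimal in the worst case, even for a single initial state. This is proved unconditionally for monotone schemes with bounded stencil, and under the Strong Exponential Time Hypothesis for all algorithms when that trajectory is efficiently computable. For the four-state point mass car at positive speed, $\gamma=7/2$. Without the tolerance, monotone schemes need a strictly larger exponent for integrator chains with box constraints whenever $(d,k)\ne(2,2)$.
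\end{abstract}

\maketitle

\noindent{\small{\bf Keywords:} collision avoidance, backward reachable sets, Hamilton-Jacobi-Bellman equations, monotone schemes, complexity lower bounds.}

\section{Motivation}

A driver assistance system has to know from which states a collision can still be avoided. Xausa, Baier, Bokanowski and Gerdts~\cite{XBBG} compute this set for a nonlinear four-state car among moving obstacles. They obtain it from a Hamilton-Jacobi-Bellman (HJB) equation, following~\cite{MBT,BFZ}. They name the number of state variables as the practical limit of the method and propose a seven-state model as the next challenge. Yet their own mesh is very uneven: it has up to $1120\times128$ points in position and only $20\times6$ in heading and speed. This suggests asking how much work the problem really requires, and which variables are responsible for it.

We answer this question when a fixed tolerance $\eta>0$ is allowed in the actuation and in the target. Let the position $q\in\R^d$ obey a bounded Lipschitz control system of order $k$, with $d,k\ge2$ and any number of additional internal states. Let the obstacles be described by a Lipschitz function of $(q,t)$, to be respected up to an error $\eps$. Put
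\begin{equation}\label{eq:gamma}
 \gamma:=\frac{d(k+1)}2+\frac1k .
\end{equation}
Theorem~\ref{thm:upper} gives a monotone scheme that computes the avoidance region in $O(\eps^{-\gamma})$ operations. Internal states affect only the constant.

For a vehicle that can follow all small perturbations of one trajectory, there are two matching lower bounds. Every monotone scheme with bounded stencil needs $\eps^{-\gamma}$ operations up to logarithms, whatever its mesh and its update formulas (Theorem~\ref{thm:mono}). If that trajectory is efficiently computable, no algorithm of any kind has a smaller exponent unless the Strong Exponential Time Hypothesis fails (Theorem~\ref{thm:seth}). Both bounds concern a single initial state and the worst obstacles, and both apply to computing the exact HJB value with error $\eps$. For the car of~\cite{XBBG} at positive speed, with constraints on its position, the exponent is $7/2$. Theorem~\ref{thm:sat} shows that the tolerance cannot be dropped in general.

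The classical error bound for monotone finite differences is of order $\sqrt{\Delta x}$ \cite{CL,BFZ}. With $n$ states it guarantees accuracy $\eps$, with no actuator tolerance, after $O(\eps^{-2(n+1)})$ operations. For the car this is $\eps^{-10}$, and even first-order convergence would give $\eps^{-5}$. See~\cite{RW} for recent work on optimizing meshes for reachable sets. The closest predecessors of our scheme are the kinodynamic planners of Donald, Xavier, Canny and Reif~\cite{DXCR,DX}, for second-order systems among fixed obstacles. The lattice with position step $h^2$ and velocity step $h$, and the use of spare actuation to absorb rounding errors, are their ideas. We combine them with the dyadic recursion of the fast Radon transform~\cite{Brady} and with Markov chain approximation~\cite{KD}.

The lower bounds are the main contribution. Those that count evaluations of the data, as in~\cite{CT}, cannot exceed $\eps^{-(d+1)}$ here, and $d+1<\gamma$. Limits of sampling-based reachability methods are studied in~\cite{LTSM}. The hardness results for moving obstacles in~\cite{CR,RS} concern exact planning and do not determine an exponent in $\eps$. Our starting point is that a monotone scheme is a monotone real circuit in the sense of Pudl\'ak~\cite{Pud} and Haken and Cook~\cite{HC}. Suitable obstacles force it to compute an integer version of Andreev's polynomial function~\cite{And,AB}. We then use the fences of~\cite{HC} and a sunflower argument in the manner of Razborov~\cite{Raz}; Jukna~\cite{Juk} treats set systems of the same kind with real gates. Those methods charge each set of the system once. To reach~\eqref{eq:gamma} we must charge it almost once per element, which is the content of Proposition~\ref{prop:design}.

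Section~2 fixes the model and the notion of cost. Section~3 contains the scheme and Section~4 the lower bounds. Section~5 treats specific vehicles, and Section~6 lists what remains open.

\section{Problem setting and modelling}

\subsection{Vehicles and avoidance regions}
We write $|\cdot|$ for the maximum norm, and distances refer to it. Let $d,k\ge2$, $m\ge0$ and $n=kd+m$. The state is $z=(y,\xi)\in\R^n$. Here $y=(y^0,\dots,y^{k-1})=(q,q',\dots,q^{(k-1)})$ is the \emph{jet} of the position $q\in\R^d$, and $\xi\in\R^m$ collects the \emph{internal states}. The dynamics is
\begin{equation}\label{eq:dyn}
 q^{(k)}=f(z,u),\qquad \xi'=b(z,u),\qquad u(t)\in U,\quad t\in[0,T].
\end{equation}
We assume throughout:
\begin{itemize}
\item[(H1)] $U$ is nonempty and compact. The maps $f,b$ are continuous, bounded by an integer $M\ge1$, and Lipschitz in $z$ uniformly in $u$.
\item[(H2)] The set $Z\subset\R^n$ of initial states is compact, and the target is $\{\varphi\le0\}$ with $\varphi:\R^n\to\R$ Lipschitz.
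\end{itemize}
These data form the \emph{model}. The letters $C,c$ denote positive constants that depend only on the model and may change from line to line. The input of the problem is an obstacle function in the class
\[
 \cG:=\bigl\{g:\R^d\times[0,T]\to\R\ :\ |g(q,t)-g(\tilde q,\tilde t)|\le|q-\tilde q|+|t-\tilde t|\bigr\}.
\]
A position $q$ is free at time $t$ if $g(q,t)\le0$.

\begin{definition}\label{def:region}
Let $\eps\ge0$ and $0\le\eta\le1$. An \emph{$\eta$-trajectory} is a Lipschitz path $z=(y,\xi)$, where $y$ is the jet of $q$, such that for some measurable control $u$
\[
 |q^{(k)}-f(z,u)|\le\eta\quad\text{and}\quad\xi'=b(z,u)\quad\text{a.e.},\qquad \varphi(z(T))\le\eta .
\]
Let $\cR_{\eps,\eta}(g)$ be the set of $z_0\in Z$ from which there is an $\eta$-trajectory with $g(q(t),t)\le\eps$ for all $t\in[0,T]$. The \emph{avoidance region} is $\cR(g):=\cR_{0,0}(g)$.

A method is \emph{$(\eps,\eta)$-correct at $z_0$} if, for every $g\in\cG$, it accepts when $z_0\in\cR(g)$ and rejects when $z_0\notin\cR_{\eps,\eta}(g)$.
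\end{definition}

\begin{remark}\label{rem:value}
The HJB approach computes the value
\[
 \vartheta(z_0)=\inf_u\max\Bigl(\varphi(z(T)),\ \max_{0\le t\le T}g(q(t),t)\Bigr)
\]
over the exact solutions of~\eqref{eq:dyn}. If $|\hat\vartheta-\vartheta(z_0)|<\eps/2$ and $\eps\le1$, then the test $\hat\vartheta\le\eps/2$ is $(\eps,1)$-correct at $z_0$. Every $(\eps,\eta)$-correct method is also $(\eps,1)$-correct. We therefore prove the lower bounds for $\eta=1$.
\end{remark}

The lower bounds need one more assumption, whose data we count as part of the model.
\begin{itemize}
\item[(H3)] There are $z_0\in Z$, $\rho>0$ and $\bar q:[0,T]\to\R^d$ with the following property. Whenever $p\in W^{k,\infty}(0,T;\R^d)$ has zero jet at $t=0$ and $\|p^{(k)}\|_\infty\le\rho$, the path $\bar q+p$ is the position of a $0$-trajectory from $z_0$.
\end{itemize}

\subsection{The point mass model}\label{sec:car}
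The car of~\cite{XBBG} is
\[
 q'=v(\cos\psi,\sin\psi),\qquad \psi'=w,\qquad v'=a,
\]
with $a_{\min}\le a\le a_{\max}$ and $|w|\le w_{\max}$, where $a_{\min}<0<a_{\max}$ and $w_{\max}>0$. For $v>0$ it is equivalent to
\begin{equation}\label{eq:car}
 q''=a\,q'/\|q'\|_2+w\,(q')^\perp ,
\end{equation}
so $d=k=2$ and $m=0$. We say that the car is \emph{at positive speed} if $Z$ and $T$ are such that $v$ stays inside an interval $(v_{\min},v_{\max})$ with $v_{\min}>0$, even when $q''$ is perturbed by at most $1$. A cutoff outside this range then gives (H1) and changes no trajectory. Assumption (H3) holds if driving straight on at constant speed from some $z_0\in Z$ ends in $\{\varphi<0\}$.

\begin{remark}\label{rem:safe}
For this car an error $\eta$ in $q''$ is a change of at most $2\eta$ in $a$ and $2\eta/v_{\min}$ in $w$. For small $\eta$, reduce the control limits by these amounts and replace $g,\varphi$ by $g+\eps,\varphi+\eta$. An $(\eps,\eta)$-correct method for the reduced problem accepts only states from which the true car can avoid the true obstacles and reach the target. It accepts all states from which this is possible with the stated reserves.
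\end{remark}

\subsection{Measuring the cost}

\begin{definition}\label{def:scheme}
A \emph{monotone scheme with stencil $\nu\ge2$} is a finite sequence of real \emph{terms}. Each term is either a \emph{sample} $g(q,t)$ at a prescribed point, or an \emph{operation}, that is, a prescribed nondecreasing function of at most $\nu$ earlier terms. The points and functions may depend on everything except $g$. The scheme accepts if its last term is at most $0$.
\end{definition}

Explicit monotone finite differences, semi-Lagrangian schemes with linear interpolation and dynamic programming on a fixed graph have this form. No consistency, regularity or mesh structure is required. The ENO scheme used in~\cite{XBBG} is not monotone, and meshes that adapt to $g$ are also excluded.

To cover such methods we also consider \emph{algorithms} on a random access machine. An algorithm receives a rational $\eps$ and a table of the values of $g$, rounded to within $\eps/100$, at the nodes of $(\eps/100)\Z^{d+1}$ in a fixed large box. The table has $O(\eps^{-(d+1)})$ entries. In statements about algorithms $T$ is rational, and input numbers have $O(\log(1/\eps))$ digits.

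\section{A Hamilton-Jacobi-Bellman scheme on an anisotropic mesh}

\begin{theorem}\label{thm:upper}
Assume \textup{(H1)--(H2)}, and let $0<\eta\le1$ and $0<\eps\le c\eta^k$.

\noindent$(i)$ There is a monotone scheme with stencil $2$ and at most $C\eta^{-2n-m}\eps^{-\gamma}$ terms with the following property. For every $z_0\in Z$ it can be continued, by at most $C\eta^{-n}$ operations, to a scheme that is $(\eps,\eta)$-correct at $z_0$.

\noindent$(ii)$ For fixed $\eta$ there is an $(\eps,\eta)$-correct algorithm with running time $O(\eps^{-\gamma}\log^C(1/\eps))$.
\end{theorem}

Let $Q$ be the least integer such that $h:=T/Q$ satisfies $(M+2)h^k\le\eps/4$, and let $t_i=ih$. Thus $h^k$ is comparable to $\eps$. Fix a cube $\cB\subset\R^n$ that contains the $(T+2)$-neighborhood of all solutions of~\eqref{eq:dyn} starting in $Z$.

\medskip
\paragraph{\bf Obstacle values along short arcs.}
For a jet $y$ put
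\[
 P_y(s):=\sum_{j<k}y^j\frac{s^j}{j!},\qquad g_i(y):=\max_{0\le s\le h}g(P_y(s),t_i+s).
\]
Sampling each arc separately would cost an extra factor $h/\eps$. This is avoided by sharing work between arcs.

\begin{lemma}\label{lem:arcs}
There is a scheme with at most $C\eps^{-\gamma}$ terms, all of them samples or maxima of two terms, with the following property. For every $i<Q$ and every $y$ in the projection of $\cB$, a prescribed term $\hat g_i(y)$ satisfies $|\hat g_i(y)-g_i(y)|\le\eps/6$ for all $g\in\cG$.
\end{lemma}

\begin{proof}
Bisect each $[t_i,t_{i+1}]$ repeatedly. An interval $I$ of level $l$ has length $\tau_l=2^{-l}h$ and left endpoint $t_I$. Put $\eps_l=\eps/(20(l+1)^2)$, so that $\sum_l\eps_l\le\eps/12$. Write polynomials on $I$ as $\sum_{j<k}\alpha_j((t-t_I)/\tau_l)^j$. \emph{Rounding on $I$} moves each $\alpha_j$ to a nearest point of $(\eps_l/k)\Z^d$, and changes the polynomial by at most $\eps_l$ on $I$.

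The function $s\mapsto g(P_y(s),t_i+s)$ has a Lipschitz constant $C_0$ that depends only on the model. We stop bisecting at the first level with $C_0\tau_l\le\eps/12$. Hence $\tau_l\ge c\eps$ at all levels.

Start from the polynomials $P_y(\cdot-t_i)$, and round them successively on the nested intervals leading from $[t_i,t_{i+1}]$ down to $I$. Let $\cP_I$ be the set of results. For $P\in\cP_I$ define
\[
 \hat g_I(P):=
 \begin{cases}
  g(P(t_I),t_I)&\text{at the last level},\\
  \max\bigl(\hat g_{I_1}(P_1),\hat g_{I_2}(P_2)\bigr)&\text{otherwise},
 \end{cases}
\]
where $I_1,I_2$ are the halves of $I$ and $P_1,P_2$ are the roundings of $P$ on them. Let $\hat g_i(y)$ be the term of level $0$ belonging to $P_y(\cdot-t_i)$. The roundings contribute an error of at most $\eps/12$, and so does the sampling in time.

It remains to count. On $I$, a member of $\cP_I$ is within $\eps$ of a polynomial with bounded derivatives. By equivalence of norms its coefficients satisfy $|\alpha_j|\le C(\tau_l^j+\eps)$. This bound is at most $Ch^j$ for every $j<k$, and at most $C2^{-l}h$ for $j=1$. So the number of terms of level $l$ is at most
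\[
 C\,Q2^l\,(l+1)^{2kd}\,2^{-ld}\prod_{j<k}(h^j/\eps)^d\ \le\ C(l+1)^{2kd}2^{-l(d-1)}\eps^{-\gamma}.
\]
The sum over $l$ converges because $d\ge2$.
\end{proof}

\paragraph{\bf Mesh and moves.}
We use two parameters $\sigma$ and $\kappa=C_1\sigma\le1$. The constant $C_1\ge1$ is fixed in Lemma~\ref{lem:complete}. Afterwards, in Lemma~\ref{lem:sound}, $\sigma$ is chosen as a small rational number comparable to $\eta$. The condition $\eps\le c\eta^k$ then ensures $h\le\sigma$. The meshes for $y$ and $\xi$ are
\begin{equation}\label{eq:mesh}
 \Lambda:=\prod_{j=0}^{k-1}\sigma h^{k-j}\Z^d,\qquad \Gamma:=\delta\Z^m,\qquad\delta:=c\sigma^2 ,
\end{equation}
with a small rational $c$. The mesh $\Gamma$ does not depend on $\eps$. For any vector $x$, let $[x]$ be a nearest vector with entries in $\sigma\Z$.

For jets $y,\tilde y$, for $e\in L^\infty(0,1;\R^d)$ and for $0\le j<k$ put
\[
 E(y,\tilde y)^j:=h^{j-k}\bigl(\tilde y^j-P_y^{(j)}(h)\bigr),\qquad
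 \mu(e)^j:=\int_0^1\frac{(1-s)^{k-1-j}}{(k-1-j)!}\,e(s)\,ds .
\]
By Taylor's formula, a path $q$ with jet $y$ at time $t$ has jet $\tilde y$ at time $t+h$ if and only if
\begin{equation}\label{eq:taylor}
 E(y,\tilde y)=\mu\bigl(q^{(k)}(t+h\,\cdot)\bigr).
\end{equation}
We have $|\mu(e)|\le\|e\|_\infty$. Also, $\mu$ is injective on polynomials of degree less than $k$, so it has a bounded right inverse on $\R^{kd}$.

A \emph{move} at $z=(y,\xi)$ is a pair $(\tilde y,\beta)\in\Lambda\times\sigma\Z^m$ such that, for some measurable $u:[0,1]\to U$,
\begin{equation}\label{eq:move}
 \bigl|[E(y,\tilde y)]-\mu\bigl(f([z],u)\bigr)\bigr|\le\kappa,\qquad
 \Bigl|\beta-\int_0^1b([z],u(s))\,ds\Bigr|\le\kappa .
\end{equation}
The map $\tilde y\mapsto E(y,\tilde y)$ is a bijection from $\Lambda$ onto a translate of $\sigma\Z^{kd}$. Hence there are at most $C\sigma^{-n}$ moves at each state.

\medskip
\paragraph{\bf The recursion.}
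Let $\chi_i(y)=1$ if $\hat g_i(y)>\eps/2$, and $\chi_i(y)=0$ otherwise. We define $V_i$ on $\Lambda\times\Gamma$ for $1\le i\le Q$, and $V_0$ on $Z$. Outside $\cB$ we put $V_i=1$. Inside $\cB$, let $V_Q(z)$ be $0$ if $\varphi([z])\le\kappa$ and $1$ otherwise, and let
\begin{equation}\label{eq:scheme}
 V_i(y,\xi):=\max\Bigl(\chi_i(y),\ \min_{(\tilde y,\beta)}\mathcal I\bigl(V_{i+1}(\tilde y,\cdot)\bigr)(\xi+h\beta)\Bigr).
\end{equation}
Here $\mathcal I$ is multilinear interpolation on $\Gamma$. The minimum runs over the moves at $(y,\xi)$ and equals $1$ if there are none. We accept $z_0$ if $V_0(z_0)-1/2\le0$.

The recursion describes a controlled Markov chain. At $z_i=(y_i,\xi_i)$ a strategy selects a pair $(y_{i+1},\beta_i)$. Then $\xi_{i+1}$ is drawn among the vertices of the cell of $\Gamma$ containing $\xi_i+h\beta_i$, with the interpolation weights as probabilities. The run \emph{fails} and stops at a step $i<Q$ if $z_i\notin\cB$, if $\chi_i(y_i)=1$, or if the selected pair is not a move. It fails at step $Q$ if $V_Q(z_Q)=1$. By backward induction, $V_0(z_0)$ is the least probability of failure.

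Put $\zeta_i=\xi_{i+1}-\xi_i-h\beta_i$, and $\zeta_i=0$ once the run has stopped. These are martingale differences. Each component of $\zeta_0$ has variance at most $\delta^2$. For $i\ge1$ we have $\xi_i\in\Gamma$, so each component of $\zeta_i$ has conditional variance at most $\delta h|\beta_i|\le(M+1)\delta h$. Call a run \emph{quiet} if $|\zeta_0+\dots+\zeta_i|\le\sigma$ for all $i$. Doob's inequality gives, for every strategy,
\begin{equation}\label{eq:quiet}
 \mathbb P(\text{the run is not quiet})\le m\,\frac{\delta^2+(M+1)T\delta}{\sigma^2}\le\frac14
\end{equation}
if the constant in~\eqref{eq:mesh} is small enough. The next two lemmas use only that $|\hat g_i-g_i|\le\eps/4$.

\begin{lemma}\label{lem:complete}
If $C_1$ is large enough and $z_0\in\cR(g)$, then $V_0(z_0)\le1/4$.
\end{lemma}

\begin{proof}
Let $z(\cdot)$ be a $0$-trajectory from $z_0$, with control $u$, along which $g\le0$. We use the following strategy: $y_{i+1}$ is a point of $\Lambda$ nearest to $y(t_{i+1})$ in each coordinate, and $\beta_i=[(\xi(t_{i+1})-\xi(t_i))/h]$. By~\eqref{eq:quiet} it suffices to show that a quiet run does not fail.

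Suppose a quiet run has reached step $i$. Then $|\xi_i-\xi(t_i)|\le(T+1)\sigma$, so $z_i\in\cB$. If $i=Q$, it follows that $\varphi([z_Q])\le C\sigma$. If $i<Q$, then $|z(t)-[z_i]|\le C\sigma$ on $[t_i,t_{i+1}]$, because $h\le\sigma$. The scaling of $\Lambda$ gives
\[
 |E(y_i,y_{i+1})-E(y(t_i),y(t_{i+1}))|\le C\sigma .
\]
By~\eqref{eq:taylor} and (H1), both left-hand sides in~\eqref{eq:move} are at most $C\sigma$ for the control $u(t_i+h\,\cdot)$. None of these constants depends on $\kappa$, and we take $C_1$ larger than all of them. Then the selected pair is a move, and the terminal test is passed. Finally,
\[
 |q(t_i+s)-P_{y_i}(s)|\le(M+2)h^k\le\eps/4\qquad(0\le s\le h).
\]
Hence $\hat g_i(y_i)\le\eps/2$ and $\chi_i(y_i)=0$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $\sigma/\eta$ is small enough and $V_0(z_0)<3/4$, then $z_0\in\cR_{\eps,\eta}(g)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:quiet}, an optimal strategy has a run that is quiet and does not fail. Fix such a run, and let $u_i$ be the controls given by~\eqref{eq:move}. The right inverse of $\mu$ provides functions $e_i$ with $\|e_i\|_\infty\le C\kappa$ and
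\[
 \mu\bigl(f([z_i],u_i)+e_i\bigr)=E(y_i,y_{i+1}).
\]
Starting from $z_0$, define for $0\le s<1$
\[
 u(t_i+hs):=u_i(s),\qquad q^{(k)}(t_i+hs):=f([z_i],u_i(s))+e_i(s),
\]
and let $\xi$ solve $\xi'=b(y(t),\xi,u)$. By~\eqref{eq:taylor} we have $y(t_i)=y_i$ for all $i$.

Put $\omega_i=|\xi(t_i)-\xi_i|$. On $[t_i,t_{i+1}]$ we have $|z(t)-[z_i]|\le\omega_i+C\sigma$. Moreover,
\[
 \xi(t_i)-\xi_i=\sum_{l<i}\Bigl(\int_{t_l}^{t_{l+1}}b(z,u)\,dt-h\beta_l\Bigr)-\sum_{l<i}\zeta_l .
\]
Since the run is quiet, \eqref{eq:move} yields $\omega_i\le\sigma+Ch\sum_{l<i}(\omega_l+\kappa)$. The discrete Gronwall inequality gives $\omega_i\le C\kappa$. Therefore $|q^{(k)}-f(z,u)|\le C\kappa$ and $\varphi(z(T))\le C\kappa$. We choose $\sigma$ so that $C\kappa\le\eta$, and then $z(\cdot)$ is an $\eta$-trajectory.

Finally, $|q(t_i+s)-P_{y_i}(s)|\le(M+1)h^k\le\eps/4$ for $0\le s\le h$, and $\chi_i(y_i)=0$ implies $g_i(y_i)\le3\eps/4$. Thus $g(q(t),t)\le\eps$ on all of $[0,T]$.
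\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
$(i)$ Correctness follows from the two lemmas. The recursion uses only thresholds, minima, maxima and convex combinations, all of which split into nondecreasing operations with at most two arguments. There are $Q$ time levels, each with at most $C\sigma^{-kd-2m}h^{-dk(k+1)/2}$ nodes in $\cB$. Each node costs at most $C\sigma^{-n}$ operations. With Lemma~\ref{lem:arcs} this gives the stated count. Only the evaluation of $V_0(z_0)$ depends on $z_0$.

$(ii)$ Whether~\eqref{eq:move} holds depends only on $([z],[E],\beta)$. For $z\in\cB$ the triples for which it holds form a finite set independent of $\eps$. This set and the terminal test are stored in the program. Reading $g$ from the table adds less than $\eps/12$ to the error in Lemma~\ref{lem:arcs}. Arithmetic with $O(\log(1/\eps))$ digits changes $V_0$ by less than $1/4$. The two lemmas allow for both errors.
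\end{proof}

\section{Level set functions for perforated screens and lower bounds}

In this section (H1)--(H3) hold, $z_0$ is the state in (H3), and $\eps$ is small.

\subsection{Screens}\label{sec:screens}
Our obstacles appear briefly at regular times and leave only small openings. For a large integer $Q$ we now put
\[
 h:=\frac T{2Q},\qquad t_i:=\frac T2+ih\quad(0\le i\le Q),\qquad\lambda:=4(2M+1)h^k .
\]
Since $k\ge2$, we may assume $\lambda\le h$. Fix rational numbers $v_*\ge1+\rho T^{k-1}$ and $0<c_0\le1/(v_*+\|\bar q'\|_\infty)$. Given closed sets $O_0,\dots,O_Q\subset\R^d$, called \emph{openings}, define
\begin{equation}\label{eq:screen}
 g(q,t):=c_0\max_{0\le i\le Q}\Bigl(\min\bigl(\operatorname{dist}(q-\bar q(t),\lambda O_i),\tfrac\lambda2\bigr)-v_*|t-t_i|\Bigr)_+ .
\end{equation}
Then $g\in\cG$, and at any time at most one index $i$ contributes. We require
\begin{equation}\label{eq:epsQ}
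 \eps\le2^{-k-2}c_0\lambda ,
\end{equation}
which allows $Q$ to be comparable to $\eps^{-1/k}$. Let $\Delta$ be the forward difference in the index $i$.

\begin{lemma}\label{lem:screen}
There is a constant $c_1\in(0,1]$ such that the following holds.

\noindent$(i)$ Let $P(s)=\sum_{j<k}\alpha_js^j$ with $|\alpha_j|\le c_1Q^{k-j}$. Let $r\in W^{k,\infty}(0,Q;\R^d)$ have zero jet at $0$ and $\|r^{(k)}\|_\infty\le c_1$. If $P(i)+r(i)\in O_i$ for all $i$, then $z_0\in\cR(g)$.

\noindent$(ii)$ Let $\bar q+p$ be the position of a $1$-trajectory along which $g\le\eps$. Then there are $x_i\in O_i$ with
\[
 |p(t_i)/\lambda-x_i|\le2^{-k-2}\qquad\text{and}\qquad|\Delta^kx_i|\le1/2 .
\]
\end{lemma}

\begin{proof}
$(i)$ On $[T/2,T]$ put $p(t)=\lambda(P+r)((t-T/2)/h)$. Its $k$-th derivative is at most $\lambda h^{-k}c_1\le Cc_1$. For $j<k$, its $j$-th derivative at $T/2$ is at most $j!\,\lambda h^{-j}c_1Q^{k-j}\le Cc_1$. Extend $p$ to $[0,T/2]$ by Hermite interpolation, with zero jet at $0$. For small $c_1$ it satisfies the conditions of (H3). Since $|p'|\le v_*$ and $p(t_i)\in\lambda O_i$, the function $g$ vanishes along $\bar q+p$.

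$(ii)$ The points $x_i$ exist by~\eqref{eq:screen} at $t=t_i$ and~\eqref{eq:epsQ}. We have $\|p^{(k)}\|_\infty\le2M+1$, so $|\Delta^kp(t_i)|\le\lambda/4$. Hence $|\Delta^kx_i|\le1/4+2^k\,2^{-k-2}$.
\end{proof}

In particular, if the openings consist of integer points, then $\Delta^kx_i=0$. The vehicle has to commit to a polynomial of degree less than $k$.

\subsection{Monotone schemes}
We first prove a combinatorial statement. Let $H$ be a finite set of \emph{holes}. An input is a set $B\subset H$ of closed holes. We consider schemes as in Definition~\ref{def:scheme} in which each sample is a nondecreasing function of a single indicator $\mathbf 1_{e\in B}$. The value of a term $v$ on the input $B$ is written $v(B)$.

\begin{prop}\label{prop:design}
Let $\cX$ be a family of $S\ge1$ subsets of $H$, any two of which share fewer than $k$ elements. Let $\theta>0$ satisfy $W:=\lfloor1/(4\nu\theta)\rfloor\ge k$. Consider a scheme with stencil $\nu$ such that:
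\begin{itemize}
\item it accepts $H\setminus X$ for every $X\in\cX$;
\item it rejects with probability at least $3/4$ when each hole is closed independently with probability $\theta$.
\end{itemize}
Then the number of its operations is at least
\[
 \frac{SW}{\nu kL^k},\qquad L:=\lceil\log_2(2SW)\rceil .
\]
\end{prop}

\begin{proof}
Let $s$ be the number of operations. We may assume $s\le SW$.

\emph{Step 1: fences.} We maintain a family $\cY$ of inputs, initially all rejected ones. For a term $v$ and $X\in\cX$, a \emph{fence} is a set $F\subset X$ that meets every $B\in\cY$ with $v(B)>v(H\setminus X)$. By monotonicity $X$ itself is a fence. Let $w(v,X)$ be the least size of a fence. The following facts are immediate.
\begin{itemize}
\item[(a)] The number $w(v,X)$ does not increase when $\cY$ shrinks.
\item[(b)] If $v$ is a sample, then $w(v,X)\le1$.
\item[(c)] If $v$ is an operation, a union of fences for its arguments is a fence for $v$.
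\end{itemize}
For (c), note that $v(B)>v(H\setminus X)$ forces the same strict inequality for one of the arguments. Call $v$ \emph{critical for $X$} if $k\le w(v,X)\le\nu W$. By (b), critical terms are operations.

\emph{Step 2: making each term critical for few sets.} Suppose that $v$ is critical for more than $L^k$ sets $X$, and fix a smallest fence $F_X$ for each of them. For $K\subset H$, let $\mathcal C(K)$ consist of those $X$ with $K\subset F_X$. Choose $K$ maximal under inclusion subject to
\[
 \#K\le k\qquad\text{and}\qquad\#\mathcal C(K)>L^{k-\#K}.
\]
The empty set satisfies these conditions. No set of size $k$ does, by the assumption on $\cX$. Hence $\#K<k$. Call $F_X\setminus K$, for $X\in\mathcal C(K)$, the \emph{petals}. By maximality each hole lies in at most $L^{k-\#K-1}$ petals. So $L$ holes never suffice to meet all petals.

Order the petals. If $B$ meets all of them, pick $e_1\in B$ in the first petal, then $e_2\in B$ in the first petal not yet met, and so on. This produces $L$ distinct elements of $B$, and at most $(\nu W)^L$ sequences can arise. The probability that $B$ meets all petals is therefore at most $(\nu W\theta)^L\le4^{-L}$. Remove all such $B$ from $\cY$.

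Let $X_*$ maximize $v(H\setminus X)$ over $\mathcal C(K)$. A remaining $B$ with $v(B)>v(H\setminus X_*)$ meets $F_X$ for every $X\in\mathcal C(K)$. It misses some petal, so it meets $K$. Thus $K$ is now a fence, and $w(v,X_*)<k$. By (a), $v$ is never critical for $X_*$ again.

We repeat this as long as possible, which is at most $sS$ times. The total probability removed is at most $S^2W4^{-L}\le1/4$. At the end $\cY$ has probability at least $1/2$, and each term is critical for at most $L^k$ sets.

\emph{Step 3: each set has many critical terms.} Fix $X\in\cX$. A fence for the last term meets every $B\in\cY$, so its size is at least $1/(2\theta)>W$. Let $v$ be the first term with $w(v,X)>W$. By (b) and (c), $v$ is critical for $X$. Every earlier term is either critical for $X$ or has a fence of size less than $k$.

Let $j_X$ be the number of terms up to $v$ that are critical for $X$. Take smallest fences for all noncritical arguments of these terms, and form their union. By repeated use of (c), this union is a fence for $v$. Hence $W<\nu k\,j_X$. Summing over $X$ gives $SW/(\nu k)<\sum_Xj_X\le sL^k$.
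\end{proof}

\begin{theorem}\label{thm:mono}
Assume \textup{(H1)--(H3)} and fix $\nu\ge2$. For all small $\eps$, every monotone scheme with stencil $\nu$ that is $(\eps,1)$-correct at $z_0$ has at least
\[
 \frac{c\,\eps^{-\gamma}}{\nu^2\log^{k+1}(1/\eps)}
\]
operations.
\end{theorem}

\begin{proof}
Let $Q$ be the largest integer satisfying~\eqref{eq:epsQ}, and let
\[
 H:=\{(i,x)\ :\ 0\le i\le Q,\ x\in\Z^d,\ |x|\le kQ^k\}.
\]
For $B\subset H$, let $g_B$ be the function~\eqref{eq:screen} with $O_i=\{x:(i,x)\in H\setminus B\}$. At most one point of $\lambda\Z^d$ is at distance less than $\lambda/2$ from $q-\bar q(t)$. So each sample $g_B(q,t)$ depends on at most one hole, and closing that hole cannot decrease it.

Let $\cX$ consist of the graphs over $\{0,\dots,Q\}$ of the polynomials $\sum_{j<k}\alpha_js^j$ with $\alpha_j\in\Z^d$ and $|\alpha_j|\le c_1Q^{k-j}$. They lie in $H$, any two share fewer than $k$ points, and their number $S$ is comparable to $Q^{dk(k+1)/2}$. By Lemma~\ref{lem:screen}$(i)$ with $r=0$, the scheme accepts $H\setminus X$ for every $X\in\cX$.

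If the scheme accepts $B$, then $z_0\in\cR_{\eps,1}(g_B)$. By Lemma~\ref{lem:screen}$(ii)$, $H\setminus B$ then contains the graph of a sequence with $\Delta^kx_i=0$. Such a sequence is determined by its first $k$ terms. A random $B$ is therefore accepted with probability at most $(2kQ^k+1)^{kd}e^{-\theta Q}$. This is at most $1/4$ for $\theta=C(\log Q)/Q$.

Proposition~\ref{prop:design} now applies, with $W\ge cQ/(\nu\log Q)$ and $L\le C\log Q$. The claim follows because $SQ$ is comparable to $Q^{k\gamma}$, and hence to $\eps^{-\gamma}$.
\end{proof}

\subsection{Arbitrary algorithms}
The Strong Exponential Time Hypothesis (SETH), which goes back to~\cite{IP}, is the following conjecture. For every $\delta>0$ there is a clause length for which satisfiability of formulas in conjunctive normal form with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

\begin{theorem}\label{thm:seth}
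Assume \textup{(H1)--(H3)}, and suppose that $\bar q$ can be evaluated in time polynomial in the number of digits. If \textup{SETH} holds, then for no $\delta>0$ is there an algorithm that is $(\eps,1)$-correct at $z_0$ and runs in time $O(\eps^{-\gamma+\delta})$.
\end{theorem}

In the proof, the leading digits of the position follow a polynomial, which stores a truth assignment. The trailing digits of two coordinates form a small memory that the controls can rewrite.

Let $Q=IG$ with positive integers $I,G$. An \emph{automaton} with state set $\Sigma=\{0,\dots,J-1\}$ consists of maps $F_l:\Sigma\times\Z^d\to\Sigma$, for $0\le l<I$, and a set $\Sigma_+\subset\Sigma$. It \emph{accepts} a polynomial $P:\Z\to\Z^d$ if the recursion
\[
 s_0=0,\qquad s_{l+1}=F_l(s_l,P(lG))
\]
ends with $s_I\in\Sigma_+$.

Put $D=2^kJ$. Our openings consist of points
\[
 x=DX+r,\qquad X\in\Z^d,\quad r\in[0,J-1]^2\times\{0\}^{d-2},
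\]
and this decomposition of $x$ is unique. Write $r\langle l\rangle$ for the first component of $r$ if $l$ is even, and for the second if $l$ is odd. The opening $O_i$ is defined by the following conditions.
\begin{itemize}
\item If $i=lG$ with $l<I$, then $r\langle l\rangle\in\Sigma$ and $r\langle l+1\rangle=F_l(r\langle l\rangle,X)$. For $l=0$ we also require $r\langle0\rangle=0$.
\item If $lG<i<(l+1)G$, then $r\langle l+1\rangle\in\Sigma$.
\item If $i=Q$, then $r\langle I\rangle\in\Sigma_+$.
\end{itemize}

\begin{lemma}\label{lem:automaton}
Let $G\ge C_2J$ with $C_2$ large enough, and let $g$ be given by~\eqref{eq:screen} for these openings.

\noindent$(i)$ If the automaton accepts a polynomial $\sum_{j<k}\alpha_js^j$ with $\alpha_j\in\Z^d$ and $|\alpha_j|\le c_1Q^{k-j}/(2D)$, then $z_0\in\cR(g)$.

\noindent$(ii)$ If $z_0\in\cR_{\eps,1}(g)$, then the automaton accepts an integer-valued polynomial of degree less than $k$.
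\end{lemma}

\begin{proof}
$(i)$ Let $s_0,\dots,s_I$ be the states for the accepted polynomial $P$, and put $s_{I+1}=0$. We define a path $r$ on $[0,Q]$. On $[lG,(l+1)G]$ the component $r\langle l+1\rangle$ equals $s_{l+1}$. The component $r\langle l\rangle$ passes from $s_l$ to $s_{l+2}$ along a rescaled copy of a fixed smooth monotone profile that is constant near both ends. Then $r$ is smooth, $DP(i)+r(i)\in O_i$ for all $i$, and $\|r^{(k)}\|_\infty\le CJ/G^k\le c_1$. Also $|r(0)|\le J\le c_1Q^k/2$. Apply Lemma~\ref{lem:screen}$(i)$ to $DP+r(0)$ and $r-r(0)$.

$(ii)$ Lemma~\ref{lem:screen}$(ii)$ gives $x_i=DX_i+r_i\in O_i$ with $|\Delta^kx_i|\le1/2$. Then
\[
 D|\Delta^kX_i|\le2^k(J-1)+1/2<D .
\]
Hence $\Delta^kX_i=0$, so $X_i=P(i)$ for an integer-valued polynomial $P$ of degree less than $k$. It also follows that $|\Delta^kr_i|\le1/2$.

For $lG\le i\le(l+1)G$, the numbers $r_i\langle l+1\rangle$ are integers, so their $k$-th differences vanish. They are thus the values of a polynomial of degree less than $k$. This polynomial takes at most $J$ values at more than $kJ$ points, so it is a constant $s_{l+1}$. With $s_0=0$, the conditions at the indices $lG$ say that $s_{l+1}=F_l(s_l,P(lG))$ and $s_I\in\Sigma_+$.
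\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Suppose that such an algorithm exists. Since $d+1<\gamma$, we can choose rational numbers with $\max(\gamma-\delta,d+1)\le\gamma_1<\gamma_2<\gamma$. Consider a formula with a fixed clause length and a large number $N$ of variables. After removing repetitions it has $\ell\le N^{O(1)}$ occurrences of literals.

\emph{Parameters.} Let $\omega=\lceil2\log_2N\rceil$. By the prime number theorem there are distinct primes $\pi_1,\dots,\pi_N$ between $2^\omega$ and $2^{\omega+1}$. Put $J=2^{\omega+4}$, and let $G$ be the least power of two with $G\ge C_2J$. Then $J$, $G$ and $D$ are polynomial in $N$. Finally put
\[
 Q=2^L,\qquad L=\lceil N/(k\gamma_2)\rceil ,
\]
and define $\eps$ by equality in~\eqref{eq:epsQ}.

\emph{Storing an assignment.} The coefficients of an integer-valued polynomial of degree less than $k$ have denominators dividing $(k-1)!$. They therefore have well-defined residues modulo each $\pi_i$. Let
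\[
 n_j:=\Bigl\lfloor\frac{\log_2\bigl(c_1Q^{k-j}/(2D)\bigr)}{\omega+1}\Bigr\rfloor\le N .
\]
Reduce each component of the $j$-th coefficient modulo $\pi_1,\dots,\pi_{n_j}$. We call the $\omega$ lowest binary digits of these residues the \emph{stored bits}. By the Chinese remainder theorem, every choice of stored bits is realized by a polynomial whose coefficients satisfy the conditions of Lemma~\ref{lem:automaton}$(i)$. The number of stored bits is
\[
 d\omega\sum_{j<k}n_j=(1-o(1))\,\frac{dk(k+1)}2\,L .
\]

Among the $I=Q/G$ steps of the automaton we reserve $2^{N_1}$ consecutive \emph{passes} of $k\ell$ steps each, where $N_1=\lfloor\log_2(I/(k\ell))\rfloor=(1-o(1))L$. In each pass, the first $N_1$ variables are given by the binary digits of the number of that pass. The other variables are identified with distinct stored bits. There are enough of these, because $(1-o(1))k\gamma L\ge N$.

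\emph{Reading it.} Any $k$ consecutive nodes $lG$ are distinct modulo $\pi_i$, since $G$ is a power of two and $\pi_i>k$. The corresponding Vandermonde matrix is thus invertible modulo $\pi_i$. So each residue of a coefficient is a known linear combination of $k$ consecutive values $P(lG)$. The automaton can therefore evaluate any literal in $k$ steps, using an accumulator with values below $2^{\omega+1}$.

In each pass it evaluates the $\ell$ literals in order and maintains three flags. They record whether the current clause is satisfied, whether a clause has failed in this pass, and whether some pass has ended with no failed clause. This needs at most $J$ states. After the last pass the state is left unchanged, and $\Sigma_+$ consists of the states in which the third flag is set.

If the formula is satisfiable, Lemma~\ref{lem:automaton}$(i)$ gives $z_0\in\cR(g)$. If it is not, no integer-valued polynomial of degree less than $k$ is accepted, and Lemma~\ref{lem:automaton}$(ii)$ gives $z_0\notin\cR_{\eps,1}(g)$. So the algorithm decides satisfiability.

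\emph{Running time.} Each value of $F_l$ is computable in time $N^{O(1)}$. A value of $g$ involves one index $i$, boundedly many $X$, and at most $J$ points or segments for each $X$. The table can therefore be written in time $\eps^{-(d+1)}N^{O(1)}$. The total time is at most
\[
 \eps^{-\gamma_1}N^{O(1)}\le2^{N\gamma_1/\gamma_2}N^{O(1)} .
\]
The ratio $\gamma_1/\gamma_2<1$ does not depend on the clause length. This contradicts SETH.
\end{proof}

\section{Vehicle scenarios}

\subsection{Scenario 1: the point mass car}
We combine the three theorems with Section~\ref{sec:car}.

\begin{corol}\label{cor:car}
Consider the car~\eqref{eq:car} at positive speed, with obstacles $g\in\cG$ and a fixed tolerance $0<\eta\le1$. Suppose that driving straight on at constant speed from a rational state $z_0\in Z$ ends in $\{\varphi<0\}$. Then, for each fixed stencil, the least number of operations of a monotone scheme that is $(\eps,\eta)$-correct at $z_0$ lies between constant multiples of
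\[
 \eps^{-7/2}/\log^3(1/\eps)\qquad\text{and}\qquad\eps^{-7/2}.
\]
Under \textup{SETH}, $7/2$ is also the optimal exponent for algorithms.
\end{corol}

Here the mesh~\eqref{eq:mesh} has step of order $\eps$ in position and $\sqrt\eps$ in velocity, and the time step is of order $\sqrt\eps$. A mesh that is much coarser in velocity than in position, as in~\cite{XBBG}, thus attains the optimal exponent when it is used with~\eqref{eq:scheme}.

\subsection{Scenario 2: single track models}
In a seven-state single track model, the center of gravity and the yaw angle obey second-order equations, and the steering angle is driven by its rate. Suppose the motion stays in a compact range where the tyre laws are Lipschitz, so that (H1) holds after a cutoff.

If $g$ depends only on the center of gravity and on time, then $d=k=2$ and $m=3$. For fixed $\eta$, Theorem~\ref{thm:upper} gives $O(\eps^{-7/2})$ operations, as for the four-state car. For a rectangular body we include the yaw angle in $q$. Then $d=3$ and $m=1$, and the bound is $O(\eps^{-5})$. In both cases the tolerance is an error in the accelerations. We do not claim (H3), or the lower bounds, for these models.

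\subsection{Scenario 3: saturated actuators}
Consider the integrator chain
\begin{equation}\label{eq:chain}
 q^{(k)}=u\in[-1,1]^d,\qquad z_0=0,\qquad\varphi\equiv-1 .
\end{equation}
It satisfies (H1)--(H3), so its exponent is $\gamma$ for every fixed $\eta>0$. With $\eta=0$, obstacles can force all actuators to their limits, and then finer digits of the state matter.

\begin{theorem}\label{thm:sat}
Fix $\nu\ge2$. For the model~\eqref{eq:chain} and all small $\eps$, every monotone scheme with stencil $\nu$ that is $(\eps,0)$-correct at $z_0$ has at least $\eps^{-\gamma_0}/\log^C(1/\eps)$ operations, where
\[
 \gamma_0:=kd-\frac{k-1}2=\gamma+\frac{(d-1)(k-1)}2-\frac1k .
\]
In particular, $\gamma_0>\gamma$ unless $d=k=2$.
\end{theorem}

\begin{proof}
We use Section~\ref{sec:screens} with $M=\rho=1$, with $Q$ maximal in~\eqref{eq:epsQ}, and with
\[
 \bar q(t)=\frac{(t-T/2)_+^k}{k!}\,(1,\dots,1).
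\]
For this $\bar q$, the property in (H3) holds for those $p$ that satisfy $p^{(k)}=0$ on $[T/2,T]$. This is all that Lemma~\ref{lem:screen}$(i)$ uses when $r=0$. Part $(ii)$ of that lemma is unchanged.

Put $\theta=1/(4\nu k)$, $I=\lceil C\theta^{-1}\log Q\rceil$ and $G=\lfloor Q/I\rfloor$. The holes are
\[
 H:=\{(lG,x)\ :\ 0\le l\le I,\ x\in d\Z^d,\ |x|\le kQ^k\}.
\]
At these indices $lG$, the opening consists of the holes that are not closed. At every other index it is $\{x:\mathbf 1\cdot x\in d\Z\}$, where $\mathbf 1\cdot x$ is the sum of the components of $x$. As before, each sample is a nondecreasing function of at most one indicator.

Let $\bar q+p$ be the position of a $0$-trajectory along which $g\le\eps$, and let $x_i$ be given by Lemma~\ref{lem:screen}$(ii)$. The numbers $\mathbf 1\cdot\Delta^kx_i$ lie in $d\Z$ and have modulus at most $d/2$, so they vanish. Hence $\mathbf 1\cdot x_i$ is a polynomial of degree less than $k$ in $i$. Writing $\Delta_G$ for the difference with step $G$, we obtain
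\[
 |\mathbf 1\cdot\Delta_G^kp(t_i)|\le d\lambda/4 .
\]
Every component of $p^{(k)}=u-\mathbf 1$ is nonpositive on $[T/2,T]$, and hence so is every component of $\Delta_G^kp(t_i)$. It follows that $|\Delta_G^kp(t_i)|\le d\lambda/4$, and so $|\Delta_G^kx_i|\le(d+1)/4<d$. Thus $l\mapsto x_{lG}$ is a polynomial of degree less than $k$. A random set of closed holes is therefore accepted with probability at most $(2kQ^k+1)^{kd}e^{-\theta I}\le1/4$.

Now consider the polynomials $P$ with the following two properties:
\begin{itemize}
\item $\mathbf 1\cdot P(s)=d\sum_{j<k}\alpha_js^j$ with integers $|\alpha_j|\le cQ^{k-j}$;
\item each of the first $d-1$ components has the form $d\sum_{j<k}\alpha'_j(s/G)^j$ with integers $|\alpha'_j|\le cQ^{k-j}G^j$.
\end{itemize}
For small $c$ they satisfy the coefficient bounds of Lemma~\ref{lem:screen}$(i)$. They pass through all the fixed openings, and $P(lG)\in d\Z^d$. Let $\cX$ consist of their graphs over the indices $lG$. Then $H\setminus X$ is accepted for every $X\in\cX$, any two graphs share fewer than $k$ holes, and
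\[
 S\ge Q^{k(k+1)/2+k^2(d-1)}/\log^CQ=Q^{k\gamma_0}/\log^CQ .
\]
Proposition~\ref{prop:design} with $W=k$ completes the proof.
\end{proof}

For instance, take $d=3$ and $k=4$, a vehicle in space with twelve states. Among monotone schemes the optimal exponent is $31/4$ for any fixed positive tolerance, and it is at least $21/2$ with none.

\section{Conclusion}

With a fixed actuator tolerance, avoidance regions among Lipschitz moving obstacles can be computed in $O(\eps^{-\gamma})$ operations. The exponent depends only on the dimension of the position and on the order of its equation. Under (H3) it cannot be improved by any monotone scheme with bounded stencil, nor, under the assumptions of Theorem~\ref{thm:seth}, by any algorithm.

These results are asymptotic, and the factor $\eta^{-2n-m}$ in Theorem~\ref{thm:upper} is large. The lower bounds use time-dependent obstacles with features of size $\eps$, and say nothing about scenes with a few large obstacles. Two cases close to~\cite{XBBG} are not settled here. One is the point mass car with zero tolerance. The other is the same car with a general Lipschitz level set function that also depends on the heading. In both, the lower bounds with exponent $7/2$ remain valid, but Theorem~\ref{thm:upper} does not apply.

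\end{document}
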